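# How Many Labels Does Complete Cross-Validation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete cross-validation averages the accuracy of a classifier over all test/train splits. For nearest-neighbor classifiers it can be computed exactly once every item is labeled. We determine how many of the labels are really needed. We consider the two-class $K$-nearest-neighbor classifier ($K$ odd) on $N$ points of a normed space without distance ties, trained on at least half of the points. Labels are revealed independently at random, and errors are worst-case over datasets.

For fixed $K$, with at most half of the labels revealed on average, we find the minimax error up to a constant factor in every dimension. In fixed dimension it vanishes exactly when the number of labels grows faster than $N^{K/(K+1)}$. For a small fixed error, fixed dimension and any $K\le N^{1-\delta}$, we find the label requirement for every hold-out size, up to constants in the exponent. Leave-one-out needs $N^{1-\Theta(1/K)}$ labels, whereas holding out a constant fraction needs only $N^{1-\Theta(1/\sqrt K)}/\Theta(\log N)$. For $K\le N^{1/2-\delta}$, the latter is also the number of labels needed to estimate the generalization accuracy by any method.

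## 1. Introduction

In supervised learning, the labels are usually the expensive part of the data. Before paying for all $N$ of them, one would like to know how accurate the resulting classifier will be. Cross-validation appears to be of little help, since on $n$ labeled items it measures a classifier trained on fewer than $n$ examples.

Mullin and Sukthankar (2000) showed that *complete cross-validation* (CCV; Kohavi, 1995), the average over all splits, can be computed exactly for nearest-neighbor classifiers. For each test item, they count the splits in which given neighbors decide its label. These counts depend only on the ranks of the neighbors, and ranks can be read from unlabeled data. CCV is therefore a polynomial in the labels with known coefficients, and we can try to evaluate it while most of its variables are missing.

The closest earlier work is by Blum and Hu (2018). They estimate $K$-nearest-neighbor ($K$-NN) accuracy to within $\varepsilon$ from $O(K/\varepsilon^2)$ labels, provided that the algorithm may choose which items to label. For labels that arrive at random, they note that 1-NN requires $\Omega(\sqrt{N/\log N})$ of them. We know of no matching upper bound, and of no result on how this requirement depends on $K$. Kong and Valiant (2018) ask a similar question for linear predictors. Analyses of cross-validation itself (Celisse & Mary-Huard, 2018; Nachum et al., 2026) assume that all labels are present.

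This paper solves the problem of random labels for two classes, odd $K$, and training sets containing at least half of the data. In fixed dimension, the threshold is $\sqrt N$ labels for 1-NN and $N^{K/(K+1)}$ for fixed $K$. Our main result covers growing $K$, up to constants in the exponent, and shows that averaging over splits has a benefit beyond reducing variance: *it reduces the number of labels needed*. For $\log^2N\le K\le N^{1-\delta}$, a small fixed error requires $\Theta(N/\log N)$ labels when a constant fraction is held out, but $(1-o(1))N$ labels for leave-one-out.

The reason is that approximating a majority of $K$ votes takes polynomials of degree $\Theta(K)$ (Paturi, 1992), while a majority blurred by random splits takes only degree $O(\sqrt K)$. For fixed $K$ and slowly growing Euclidean dimension, we show that polynomial approximation gives the limiting error exactly.

Several of our tools come from elsewhere. The reweighting of revealed labels is due to Horvitz and Thompson (1952), and Theorem 1 resembles its optimality for counting subgraphs (Klusowski & Wu, 2018). Generating-function lower bounds for erased bits were developed for population recovery (Polyanskiy et al., 2017; De et al., 2020; see also Polyanskiy & Wu, 2019). The link between approximate degree and indistinguishability appears in Bogdanov et al. (2016). A logarithmic gain from approximating an unbiased estimator is familiar from the unseen species problem (Orlitsky et al., 2016).

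Section 2 states the results and constructs the estimators. Section 3 proves the lower bounds and treats generalization accuracy. Section 4 converts the results into label counts, and Section 5 lists open questions.

## 2. Complete Cross-Validation with Missing Labels

Let $S$ be a set of $N$ items in $\mathbb R^d$, under any norm, such that no item is equally far from two others. We use the following notation.

| Symbol | Meaning |
|---|---|
| $y_x$ | Label of $x$, equal to $\pm1$ |
| $x_1,\dots,x_{N-1}$ | The other items, sorted by distance from $x$ |
| $K$ | Number of neighbors; $K$ is odd and $N\ge4K$ |
| $\alpha$ | Training set size; $N/2\le\alpha\le N-1$ |
| $p$ | Training fraction $\alpha/(N-1)$ |
| $\rho$ | Probability that a label is revealed; $0<\rho<1$ |
| $\omega$ | Odds that a label is missing, $(1-\rho)/\rho$ |
| $\tau$ | Strict kissing number of the norm |

Here $\tau$ is the largest number of nonzero vectors $v_i$ with $\|v_i-v_j\|>\max(\|v_i\|,\|v_j\|)$ for all $i\ne j$ (cf. Robins & Salowe, 1995). It satisfies $2\le\tau\le3^d$. The letters $c$ and $C$ denote positive constants that depend only on their subscripts and may change between occurrences.

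Let $t_1<\dots<t_K$ be the smallest elements of a uniformly random $\alpha$-subset $T$ of $\{1,\dots,N-1\}$, and put $F(z)=E\,\mathrm{Maj}(z_{t_1},\dots,z_{t_K})$. Summing over test items first, as Mullin and Sukthankar do, gives the CCV accuracy

$$A(y)=\frac12+\frac1{2N}\sum_{x\in S}y_x\,F(y_{x_1},\dots,y_{x_{N-1}}).\tag{1}$$

Leave-one-out is the case $p=1$. An estimator sees $S$, and sees each label independently with probability $\rho$. Its best possible worst-case error is

$$\mathcal E=\inf_{\hat A}\ \sup_{S,y}\ \big(E(\hat A-A(y))^2\big)^{1/2}.$$

**Theorem 1 (fixed $K$).** *Let $r=\sqrt{(\tau+\omega)/(N\rho^K)}$. There is an unbiased estimator with standard deviation at most $\sqrt{2K+1}\,r$. If $\rho\le1/2$, then $\mathcal E\ge c_K\min(1,r)$.*

For arbitrary $K$, the relevant quantities are

$$\sigma=\sqrt{1+K(1-p)},\qquad \Gamma=\frac K\sigma\log\Big(1+\frac\omega\sigma\Big).$$

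Roughly, $\sigma$ is the number of votes by which a random split perturbs the outcome.

**Theorem 2 (arbitrary $K$).**

*(a) For every $\varepsilon\in(0,1)$,*
$$\mathcal E\le\varepsilon+C_\varepsilon\,e^{C_\varepsilon\Gamma}\log(2K)\sqrt{K\tau/N}.$$

*(b) There are absolute constants $c_0,C_0>0$ such that $\mathcal E\ge c_0$ whenever $N\ge C_0K$ and $\Gamma\ge C_0\log N$.*

For an infinite sequence $z$ of signs, let $F_{\bar p}(z)$ be the expected majority of the first $K$ retained entries, when each entry is retained independently with probability $\bar p$. Let $E_D$ be the infimum of $\sup_z|F_{\bar p}(z)-g(z)|$ over polynomials $g$ of degree at most $D$ in finitely many variables.

**Theorem 3 (limiting error).** *Fix $K$, an integer $D\ge0$, and $\gamma$ with $\frac1{D+2}<\gamma<\frac1{D+1}$. Use the Euclidean norm, and let $N\to\infty$ with $p\to\bar p$, $\rho=N^{-\gamma}$, $d\to\infty$ and $d=o(\log N)$. Then $\mathcal E\to E_D/2$.*

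Finally, suppose that the $N$ labeled items are drawn independently from a distribution whose points have a density, and that labels are revealed as before. Let $\mathcal E^\circ$ be the minimax root-mean-square error for estimating the *generalization accuracy*. By this we mean the probability that $K$-NN, trained on $\alpha$ fresh examples, classifies a further one correctly.

**Theorem 4 (generalization accuracy).** *Let $N\ge20$ and $\alpha\le0.9N$. Then $\mathcal E^\circ\le\mathcal E+3K\sqrt{\tau/N}$. The lower bounds of Theorems 1 and 2(b) also hold for $\mathcal E^\circ$, even if the density of the points is known.*

Our estimators substitute $\hat y_x=y_x/\rho$ for a revealed label and $\hat y_x=0$ for a missing one. The errors $\hat y_x-y_x$ are independent, with mean $0$ and variance $\omega$. For a multilinear polynomial $g$ and a sign vector $z$, Taylor expansion therefore gives

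$$Eg(\hat z)=g(z),\qquad E|g(\hat z)|^2=\sum_U\omega^{|U|}\,|\partial_Ug(z)|^2,\tag{2}$$

where $U$ ranges over sets of variables. The terms with $U\neq\emptyset$ make up the variance. Define the norm $\|g\|_\omega=\max_z(E|g(\hat z)|^2)^{1/2}$.

The first lemma is a form of Stone's (1977) lemma.

**Lemma 1.** *An item $x$ is among the $j$ nearest neighbors of at most $(2j-1)\tau$ items.*

*Proof.* From each such item $v$, draw an arrow to those other such items that are closer to $v$ than $x$ is. Out-degrees are at most $j-1$, so every subgraph has a vertex of total degree at most $2j-2$. Hence the graph can be colored with $2j-1$ colors. Two items of one color are farther from each other than either is from $x$, so each color is used at most $\tau$ times. ∎

**Lemma 2.** *For a real multilinear $g$ in $j$ variables, let $\Phi_g(y)=\frac1N\sum_xy_x\,g(y_{x_1},\dots,y_{x_j})$. Then*
$$\operatorname{Var}\Phi_g(\hat y)\le4j(\tau+\omega)\|g\|_\omega^2/N.$$

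*Proof.* Write $g_x=g(y_{x_1},\dots,y_{x_j})$. For $U\ne\emptyset$,

$$N\,\partial_U\Phi_g=\sum_{x\notin U}y_x\,\partial_Ug_x+\sum_{x\in U}\partial_{U\setminus x}\,g_x.$$

The first sum has at most $2j\tau$ nonzero terms, by Lemma 1 applied to any element of $U$. A nonzero term in the second sum forces $|U|\le j+1\le2j$. Thus

$$N^2(\partial_U\Phi_g)^2\le4j\tau\sum_{x\notin U}(\partial_Ug_x)^2+4j\sum_{x\in U}(\partial_{U\setminus x}\,g_x)^2.$$

Multiply by $\omega^{|U|}$, sum over $U$, and apply Equation 2. ∎

### 2.1 Estimator 1: Unbiased $K$-NN

The simplest estimator is $A(\hat y)$. For 1-NN, it is the counting formula of Mullin and Sukthankar restricted to labeled pairs:

$$A(\hat y)=\frac12+\frac1{2N\rho^2}\sum_{x,\,x_i\text{ both revealed}}y_x\,y_{x_i}\binom{N-i-1}{\alpha-1}\Big/\binom{N-1}{\alpha}.$$

The rank $i$ is computed among all items, labeled or not.

For general $K$, let $J+1$ be the $(K+1)$-th smallest element of $T$, and put $\pi_j=P(J=j)$. Given $J=j$, the $K$ voters form a uniformly random subset of the first $j$ positions. Hence $F=\sum_j\pi_jh_j$, where $h_j$ is the average of $\mathrm{Maj}$ over all $K$-subsets of the first $j$ variables. Also,

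$$EJ=\frac{(K+1)N}{\alpha+1}-1\le2K+1.$$

Every derivative of $\mathrm{Maj}$ at a sign vector is an average of numbers $\pm1$. Equation 2 therefore gives $\|h_j\|_\omega^2\le\|\mathrm{Maj}\|_\omega^2\le(1+\omega)^K=\rho^{-K}$. By Lemma 2 and the triangle inequality, the standard deviation of $A(\hat y)=\frac12+\frac12\sum_j\pi_j\Phi_{h_j}(\hat y)$ is at most

$$\sum_j\pi_j\sqrt{\frac{j(\tau+\omega)}{N\rho^K}}\le\sqrt{2K+1}\;r.$$

This proves the upper bound in Theorem 1.

#### 2.1.1 Complexity analysis

Only revealed items contribute as test items. Each $h_j$ is a linear combination of the elementary symmetric polynomials of degree at most $K$, and these can be updated from $j$ to $j+1$ in $O(K)$ operations. With $n$ revealed labels, the cost including sorting is $O(nN(K+\log N))$ arithmetic operations and distance evaluations, once the coefficients have been tabulated.

### 2.2 Estimator 2: Smoothed $K$-NN

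The factor $\rho^{-K}$ makes Estimator 1 useless for large $K$. We now replace $h_j$ by an approximation with a much smaller norm, which proves Theorem 2(a). Put $\kappa=\varepsilon/5$ and $\lambda=\omega/\sigma$. Note that $\sigma^2\le3K/2$.

**Typical neighborhoods.** Call $j$ *typical* if $1+j-K\ge\kappa\sigma^2$ and $j\le K/\kappa$. By Markov's inequality, $P(J>K/\kappa)\le3\kappa$.

Let $Z$ count the first $K$ positions that lie outside $T$. Then $J-K\ge Z$, and $1+Z$ has mean $\sigma^2$ and variance at most $\sigma^2$. The event $1+Z<\kappa\sigma^2$ is empty if $\kappa\sigma^2\le1$. Otherwise, Chebyshev's inequality bounds its probability by $4/\sigma^2\le4\kappa$. So $J$ is typical with probability at least $1-7\kappa$.

**Smoothness.** The value of $h_j$ depends only on the number $a$ of positive entries. Write $K=2k+1$. Increasing $a$ by one increases $h_j$ by

$$\frac{2K}j\cdot\frac{\binom ak\binom{j-1-a}k}{\binom{j-1}{2k}}.$$

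The numerator is log-concave and symmetric in $a$, so it is largest at $a=\lfloor(j-1)/2\rfloor$. There the second fraction equals $\binom{2k}k\binom{j-K}{a-k}/\binom{j-1}a$, in which all three binomial coefficients are central. By Stirling's formula, the increment is at most $C/\sqrt{1+j-K}$. For typical $j$, this is at most $C_\varepsilon/\sigma$.

**Approximation.** Fix a typical $j$. Regard $h_j$ as a function of $s=z_1+\dots+z_j$, interpolate linearly on $[-j,j]$, and extend by reflection to period $4j$. The result is bounded by $1$, has Lipschitz constant at most $C_\varepsilon/\sigma$, and has variation at most $4$ per period.

Convolving an $\ell$-Lipschitz function of period $4j$ with the Jackson kernel of degree at most $m$ changes it by at most $C\ell j/m$, and enlarges no Fourier coefficient (DeVore & Lorentz, 1993). For some $1\le m\le C_\varepsilon K/\sigma$, we obtain

$$\Big|h_j-\sum_{|l|\le m}c_l\,e^{i\theta_ls}\Big|\le\kappa,\qquad\theta_l=\frac{\pi l}{2j},\qquad\sum_l|c_l|\le3+2\log m.$$

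The last bound holds because the variation bound gives $|c_l|\le1/|l|$ for $l\ne0$. All frequencies are at most $\theta_m\le C_\varepsilon/\sigma$ in absolute value. On sign vectors, $e^{i\theta s}$ equals the multilinear polynomial

$$P_\theta(z)=\prod_{t=1}^j(\cos\theta+iz_t\sin\theta).$$

*Case $\lambda\le1$.* By independence,

$$\|P_{\theta_l}\|_\omega^2=(1+\omega\sin^2\theta_l)^j\le\exp(C_\varepsilon\lambda K/\sigma)\le e^{C_\varepsilon\Gamma}.$$

Take $g_j=\operatorname{Re}\sum_lc_lP_{\theta_l}$.

*Case $\lambda>1$.* Put $B=j\theta_m=\pi m/2$. On sign vectors, the degree-$q$ part of $P_{\theta_l}$ is at most $B^q/q!$ in modulus. Deleting all terms of degree above $D$ therefore changes it by at most $e^{eB-D}$. Choose

$$D=\big\lceil eB+\log\big((3+2\log m)/\kappa\big)\big\rceil\le C_\varepsilon K/\sigma,$$

and call the truncation $\tilde P_{\theta_l}$. Its derivative $\partial_U$ is at most $\theta_m^{|U|}e^B$ in modulus, and vanishes for $|U|>D$. By Equation 2,

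$$\|\tilde P_{\theta_l}\|_\omega^2\le e^{2B}\sum_{q\le D}\frac{(\lambda\sigma j\theta_m^2)^q}{q!}\le\lambda^D\exp(2B+\sigma j\theta_m^2)\le e^{C_\varepsilon\Gamma}.$$

Take $g_j=\operatorname{Re}\sum_lc_l\tilde P_{\theta_l}$.

In both cases $|g_j-h_j|\le2\kappa$ on sign vectors, and $\|g_j\|_\omega\le C_\varepsilon\log(2K)\,e^{C_\varepsilon\Gamma}$. The estimator is

$$\hat A=\frac12+\frac12\sum_{j\text{ typical}}\pi_j\,\Phi_{g_j}(\hat y).$$

Its bias is at most $(7\kappa+2\kappa)/2\le\varepsilon$. Since $\sigma\ge1$, we have $\log(1+\omega)\le\sigma\log(1+\omega/\sigma)\le3\Gamma/2$, and hence $\tau+\omega\le\tau e^{3\Gamma/2}$. Lemma 2, with $j\le K/\kappa$, bounds the standard deviation by the second term in Theorem 2(a). ∎

#### 2.2.1 Complexity analysis

Each $g_j$ is symmetric and has at most $K/\kappa$ variables. After sorting and tabulating coefficients, the method of Section 2.1.1 evaluates $\hat A$ in $O_\varepsilon(nK^2)$ operations.

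## 3. Statistical Analysis

This section shows that the estimators above cannot be substantially improved. Each construction consists of widely separated copies of a small configuration, called a *cell*. Leftover items are placed far away and labeled $+1$, and a small perturbation removes ties.

To prepare for Theorem 4, Sections 3.1 and 3.2 also treat a second target, $A^\circ(y)$, under that theorem's assumptions. It is the accuracy when the test item and the $\alpha$ training items are drawn independently from $S$ *with replacement*. Copies of the test item count as its nearest neighbors.

### 3.1 Lower Bound for Fixed $K$

Let $\rho\le1/2$. A cell has a *hub* of $K$ items near the origin, and $b\le\tau$ *leaves* at vectors $v_1,\dots,v_b$ from the definition of $\tau$. The $K$ nearest neighbors of a leaf are then the items of its hub. There are $G=\lfloor N/(K+b)\rfloor$ cells, so the leaves make up at least a fraction $1/(2K+2)$ of $S$.

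Each cell contains a *block* of $k$ items. We use two versions:

1. $b=1$, and the block is the whole cell, so $k=K+1$.
2. $b=\min(\tau,N-K)$, and the block is the hub, so $k=K$.

Labels outside the blocks are $+1$. Under the prior $\Pi_\eta$, the blocks are independent, and the labels of a block have density $1+\eta\prod y_x$ relative to uniform signs. Take $\eta=\min(1,(G\rho^k)^{-1/2})$.

**The observations are close.** Relative to $\Pi_0$, the likelihood ratio of the observation of a block is $1+\eta\prod y_x$ if the whole block is revealed, and $1$ otherwise. The $\chi^2$ divergence between the two laws of the observations is thus $(1+\eta^2\rho^k)^G-1\le e-1$.

**The targets differ.** Both $2A-1$ and $2A^\circ-1$ are averages of $y_x\,\mathrm{Maj}(\text{labels of the voters})$, with weights that do not depend on the labels. The multilinear expansion of $\mathrm{Maj}$ has only terms of odd degree, and its top coefficient has modulus $2^{1-K}\binom{K-1}{(K-1)/2}\ne0$ (O'Donnell, 2014).

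For any product of labels, the mean under $\Pi_\eta$ is at least the mean under $\Pi_0$. The two are equal unless the product involves a whole block. A term of $\mathrm{Maj}$ of degree at most $K-2$, multiplied by $y_x$, involves too few labels for this. So only the top term affects the difference of the mean targets, and all its contributions have the same sign.

When $x$ is a leaf and its voters are the $K$ items of its hub, the mean of the product increases by $\eta$. For $A$, a leaf has these voters with probability at least $4^{-K}$. For $A^\circ$, it suffices that each hub item be drawn once and the leaf itself never, which has probability at least $4^{-K}e^{-2(K+1)}$. The mean targets therefore differ by at least $c_K\eta$.

**Conclusion.** Suppose that $\hat A$ has error at most $\varepsilon$ for every labeling. Under $\Pi_0$, expand the target in the orthonormal products of block labels. Conditioning on the observations keeps exactly the fully revealed products. Each nonconstant product fails to be fully revealed with probability at least $1/2$. The expected posterior variance, which is at most $\varepsilon^2$, is therefore at least half the prior variance.

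It follows that $\hat A$ has standard deviation at most $(1+\sqrt2)\varepsilon$ under $\Pi_0$. By the Cauchy–Schwarz inequality, its means under the two priors differ by at most $\sqrt{e-1}\,(1+\sqrt2)\varepsilon<4\varepsilon$. Each is within $\varepsilon$ of the corresponding mean target, so $6\varepsilon\ge c_K\eta$.

Version 1 gives $\eta^2\ge\min(1,1/(N\rho^{K+1}))$, and version 2 gives $\eta^2\ge\min(1,\tau/(N\rho^K))$. Since $\omega\le1/\rho$, this proves the lower bound in Theorem 1, for both targets. ∎

### 3.2 Lower Bound for Arbitrary $K$

We now prove Theorem 2(b). Let $K_0$ be a large absolute constant, and take $C_0\ge K_0$. We always have $\Gamma\le K\log(1/\rho)$. So if $K<K_0$, the hypothesis gives $\rho\le1/N$, and Theorem 1 applies with $r\ge1$. From now on, let $K\ge K_0$.

We first need a signed measure that detects a threshold but is almost invisible at low frequencies.

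**Lemma 3.** *For every integer $\Delta\ge1$, there is a real even function $\nu$ on $\{-\Delta,\dots,\Delta\}$ such that $\nu(0)\ge1/\pi$, $\|\nu\|_1\le3$, and $\Psi(w)=\sum_t\nu(t)w^t$ satisfies*
$$|\Psi(w)|\le(2|w-1|)^\Delta\qquad\text{for complex }w\text{ with }|w-1|\le1/2.$$
*In particular, $\sum_t\nu(t)=0$.*

*Proof.* Let

$$Q(\xi)=\sum_k\binom\Delta k\Big(\frac{2k}\Delta-1\Big)_+\xi^k(1-\xi)^{\Delta-k}$$

be the Bernstein polynomial of $(2\xi-1)_+$, and put $\Psi(w)=Q\big((2-w-w^{-1})/4\big)$. Its coefficients are real and even.

If $|w-1|\le1/2$, the argument $\xi$ of $Q$ has $|\xi|\le|w-1|^2/2$. Only terms with $k>\Delta/2$ occur, so $|Q(\xi)|\le(8|\xi|)^{\Delta/2}$, which gives the stated bound.

If $w=e^{i\theta}$, then $\xi=\sin^2(\theta/2)$. Jensen's inequality gives $(-\cos\theta)_+\le\Psi(e^{i\theta})\le1$, and averaging gives $1/\pi\le\nu(0)\le1$. Since $|Q'|\le2$ on $[0,1]$, the derivative in $\theta$ is at most $1$ in modulus. Parseval's identity gives $\sum_tt^2\nu(t)^2\le1$, and the Cauchy–Schwarz inequality gives $\|\nu\|_1\le1+\pi/\sqrt3<3$. ∎

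**The vote is nearly determined by a fixed list.** Put $p'=p$ for the target $A$ and $p'=\alpha/N$ for $A^\circ$. Let $L=\lceil K/p'\rceil$, so that $K\le L\le2K$. The *list* of $x$ consists of its $L$ nearest items, where $x$ itself is included only for $A^\circ$. Let $s$ be the sum of the labels on the list, and let $V$ be the sum of the labels of the $K$ voters.

Let $M$ be the number of training items on the list, and let $V'$ be the sum of their labels. Then $|V-V'|\le|M-K|$, $EV'=p's$ and $|EM-K|\le1$. The variances of $M$ and $V'$ are at most $2p(1-p)L\le2\sigma^2$ without replacement. With replacement, they are at most $K+1\le20\sigma^2$. Hence $E(V-p's)^2\le100\sigma^2$, and Chebyshev's inequality gives

$$|s|\ge1000\sigma\quad\Longrightarrow\quad P(\operatorname{sign}V\ne\operatorname{sign}s)\le4\cdot10^{-4}.\tag{3}$$

**The cells.** Put

$$u=\lceil2000\sigma\rceil,\qquad\Delta=\Big\lfloor\frac L{40u}\Big\rfloor,\qquad b=\lfloor L/4\rfloor,\qquad H=L-b.$$

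For large $K_0$, we have $\Delta\ge1$ and $\Delta\ge cK/\sigma$. A cell consists of three tight clusters on a line:

- $b$ *leaves* at position $0$, labeled $+1$;
- a *hub* of $H$ items at position $3$;
- a *shield* of $L+1$ items at position $5$, labeled $-1$.

There are $G=\lfloor N/(2L+1)\rfloor$ cells. Each has an integer parameter $t$ with $|t|\le\Delta$. Its hub has

$$a_t=\lfloor(H-b-u)/2\rfloor+tu$$

positive labels, in uniformly random positions. Both $a_t$ and $H-a_t$ are at least $L/5$.

Up to one exchanged item, the list of a leaf consists of the leaves and the hub. Its sum is within $3$ of $(2t-1)u$. The list of a hub item consists of hub and shield items, and its sum is at most $L/20-2b\le-u$. The list of a shield item has sum $-L$.

By Equation 3, with probability at least $1-4\cdot10^{-4}$, a leaf is classified as $+1$ if $t\ge1$ and as $-1$ otherwise. With the same probability, any other item of the cell is classified as $-1$. The target is therefore within $4\cdot10^{-4}+(2L+1)/N$ of

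$$I=\frac1N\sum_{\text{cells}}\big(b\,\mathbf 1[t\ge1]+H-a_t+L+1\big).$$

**The targets differ.** Take $\nu$ from Lemma 3. Under the priors $\Pi_+$ and $\Pi_-$, draw the parameters independently from the normalized positive and negative parts of $\nu$, respectively.

Since $\nu$ is even with sum zero, both priors give $t$ the same mean. Their probabilities of $t\ge1$ differ by $\nu(0)/\|\nu\|_1\ge1/(3\pi)$. As $Gb/N\ge1/18$, the means of $I$ differ by at least $1/200$. Under either prior, $I$ has variance at most $1/G$. If $C_0$ is large, the target thus lies within $10^{-3}$ of the mean of $I$ with probability at least $0.99$.

**The observations are close.** The numbers of positive and negative labels revealed in a hub are sufficient for $t$. Given $t$, they are independent binomial variables. Let $\mu$ be the signed mixture of their joint laws with weights $\nu(t)$. The generating function of $\mu$ is

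$$\hat\mu=\sum_t\nu(t)\,\beta^{a_t}\beta'^{\,H-a_t},\qquad\beta=1-\rho+\rho\zeta,\qquad\beta'=1-\rho+\rho\zeta'.$$

We bound it for $|\zeta|=|\zeta'|=1$. There, direct calculation gives

$$|\beta|^2=1-\omega|\beta-1|^2,\tag{4}$$

and likewise for $\beta'$. Put $\lambda=\omega/\sigma$ and $\eta=(1+\lambda)^{-1/4}/10$.

Suppose first that $|\beta-1|$ and $|\beta'-1|$ are both at most $\eta/u$. Then $w=(\beta/\beta')^u$ satisfies $|\log w|\le4\eta$, so $|w-1|\le5\eta\le1/2$. By Lemma 3,

$$|\hat\mu|\le|\Psi(w)|\le(1+\lambda)^{-\Delta/4}\le e^{-c\Gamma}.$$

Otherwise one of them exceeds $\eta/u$. All exponents in $\hat\mu$ are at least $L/5$, so Equation 4 gives

$$|\hat\mu|\le3\exp\Big(-\frac{\omega\eta^2L}{10u^2}\Big)\le3\exp\Big(-c\,\frac K\sigma\,\frac\lambda{\sqrt{1+\lambda}}\Big)\le3e^{-c\Gamma}.$$

The last step uses $\lambda/\sqrt{1+\lambda}\ge\log(1+\lambda)$.

The measure $\mu$ is supported on at most $(H+1)^2$ points. Parseval's identity therefore gives $\|\mu\|_1\le3(H+1)e^{-c\Gamma}$. For one cell, the total variation distance between the two laws of the observations is $\|\mu\|_1/\|\nu\|_1$. For all cells together it is at most $3\pi Ne^{-c\Gamma}$, which is below $1/2$ if $\Gamma\ge C_0\log N$ and $C_0$ is large.

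Suppose that an estimator were within $10^{-3}$ of the target with probability $0.9$ under both priors. It would identify the prior with probability at least $0.89$, contradicting this distance bound. This proves Theorem 2(b), for both targets. ∎

### 3.3 The Limiting Error

We prove Theorem 3. Fix $\kappa>0$. Membership of any fixed number of positions in $T$ converges to independent retention with probability $\bar p$, and the position of the $K$-th voter is tight. Hence $F-F_{\bar p}\to0$ uniformly.

For the upper bound, choose a fixed multilinear $g$ of degree at most $D$ within $E_D+\kappa$ of $F_{\bar p}$. Use the estimator $\frac12+\frac12\Phi_g(\hat y)$. Its bias is at most $(E_D+\kappa)/2+o(1)$. Equation 2 gives $\|g\|_\omega^2=O(\rho^{-D})$, and $\tau\le3^d=N^{o(1)}$. By Lemma 2, the variance is at most $N^{\gamma(D+1)-1+o(1)}$, which tends to zero.

For the lower bound, we may assume $\kappa<E_D$. Choose $j$ and $f:\{\pm1\}^j\to[-1,1]$ with $f$ uniformly within $\kappa$ of $F_{\bar p}$. By linear programming duality, there is a function $\nu$ on $\{\pm1\}^j$ that is orthogonal to all polynomials of degree at most $D$ and satisfies

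$$\|\nu\|_1=1,\qquad\sum_z\nu(z)f(z)\ge E_D-\kappa.$$

Fix $b\ge j/\kappa$. For large $d$, take orthonormal vectors $v_0,\dots,v_b$. A cell has hub items $lv_0/(2j)$ for $l=1,\dots,j$, and leaves $v_1,\dots,v_b$. The $j$ nearest neighbors of every leaf are the hub items, in this order. Under $\Pi_\pm$, independently for each cell, draw the hub labels $z$ from $|\nu|$ and give all leaves the label $\pm\operatorname{sign}\nu(z)$.

By orthogonality, the observation of a cell has the same law under both priors unless a leaf and at least $D+1$ hub items are revealed. The total variation distance is therefore $O(N\rho^{D+2})\to0$.

Leaves make up all but a fraction $\kappa+o(1)$ of $S$. By the law of large numbers, with probability tending to one, $2A-1$ is within $3\kappa+o(1)$ of $\pm\sum_z\nu(z)f(z)$. The values of $A$ under the two priors are thus separated by $E_D-4\kappa-o(1)$, so $\liminf\mathcal E\ge E_D/2-2\kappa$. Let $\kappa\to0$. ∎

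### 3.4 Generalization Accuracy

We prove Theorem 4. For independent data, the expectation of $A$ is the generalization accuracy. As Celisse and Mary-Huard (2018) observe, $A$ is the average of the leave-one-out accuracies of all subsets of size $\alpha+1$. Its variance is at most that of one such accuracy.

Consider the count of correct leave-one-out classifications in one subset. Deleting an item $x$ changes this count by at most $1+d_x$, where $d_x$ is the number of items having $x$ among their $K$ nearest neighbors. We have $\sum_x(1+d_x)=(K+1)(\alpha+1)$, and Lemma 1 gives $1+d_x\le2K\tau$. The Efron–Stein inequality (Boucheron et al., 2013) yields

$$\operatorname{Var}A\le\frac{2K(K+1)\tau}{\alpha+1}\le\frac{8K^2\tau}N,$$

which proves the upper bound.

For the lower bounds, spread each item of $S$ uniformly over a tiny ball, keeping its label. This defines a distribution $P_y$ whose density of points does not depend on $y$. If the balls are small enough, its generalization accuracy is exactly $A^\circ(y)$. It remains to simulate data from $P_y$ using only the revealed labels of $S$.

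Let $\varphi=-\log(1-\rho)$. From the ball of each revealed item, draw a Poisson$(\varphi)$ number of labeled points, conditioned to be positive. Unconditionally, the counts for all $N$ balls are independent Poisson$(\varphi)$ variables. We therefore hold a sample from $P_y$ of size Poisson$(N\varphi)$.

This size stochastically dominates Binomial$(N,\rho)$. Discard randomly chosen points to obtain the latter size, and add fresh unlabeled points to make the total $N$. The result has exactly the law required in Theorem 4. Any estimator of the generalization accuracy thus gives an equally accurate estimator of $A^\circ(y)$, and Sections 3.1 and 3.2 apply. ∎

## 4. Label Requirements

Fix $\delta>0$ and an error level $0<\varepsilon<c_0$. Suppose that $K\tau\le N^{1-\delta}$ and that $N$ is large. Labels can always be discarded, so $\mathcal E$ is monotone in $\rho$. Let $\omega^*$ be the supremum of the odds for which $\mathcal E\le\varepsilon$.

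Theorem 2(a), applied with $\varepsilon/2$, gives $\mathcal E\le\varepsilon$ when $\Gamma\le c_{\varepsilon,\delta}\log N$. Theorem 2(b) excludes this when $\Gamma\ge C_0\log N$. Solving for $\omega$,

$$\sigma\big(N^{c_{\varepsilon,\delta}\,\sigma/K}-1\big)\ \le\ \omega^*\ \le\ \sigma\big(N^{C_0\,\sigma/K}-1\big).\tag{5}$$

The expected number of labels needed is $N/(1+\omega^*)$. Table 1 follows from Equation 5 and the inequalities $ve^{v/2}\le e^v-1\le ve^v$ for $v\ge0$.

*Table 1.* Labels needed for error $\varepsilon$ when $K\tau\le N^{1-\delta}$. The implied constants depend only on $\varepsilon$ and $\delta$.

| | Leave-one-out | CCV with $N/2\le\alpha\le0.9N$ |
|---|---|---|
| General $K$ | $N^{1-\Theta(1/K)}$ | $N^{1-\Theta(1/\sqrt K)}/\Theta(\log N)$ |
| $K\sim\log N$ | $\Theta(N)$ | $Ne^{-\Theta(\sqrt{\log N})}$ |
| $K\ge\log^2N$ | $N\big(1-\Theta(\frac{\log N}K)\big)$ | $\Theta(N/\log N)$ |

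By Theorem 4, the last column also applies to the generalization accuracy when $K^2\tau\le N^{1-\delta}$. In this range and at these training sizes, smoothed CCV is optimal among all methods, up to the constants shown.

For fixed $K$ and fixed dimension, Theorem 1 is sharper. With $n=\rho N\le N/2$ expected labels, the minimax error is of order $\min\big(1,\sqrt{N^K/n^{K+1}}\big)$.

Theorem 3 shows that the error falls in steps as labels are added. For leave-one-out with $K=3$, symmetrization gives $E_0=1$, $E_1=E_2=1/2$ and $E_3=0$. Take $N^a$ expected labels, with $0<a<1$ and the dimension as in that theorem. The limiting error is $1/2$ for $a<1/2$, is $1/4$ for $1/2<a<3/4$, and is $0$ for $a>3/4$.

## 5. Conclusion

The counting argument behind complete cross-validation needs ranks for all items, but labels for only some of them. For two-class $K$-NN with randomly revealed labels, we have shown how few labels suffice, and that the answer depends strongly on the fraction held out. Our lower bounds are worst-case, and we have not optimized constants or run experiments. Several questions remain open:

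- Matching the constants in the exponents of Equation 5, including their dependence on $\varepsilon$.
- Finding the limiting error of Theorem 3 in a fixed dimension.
- Treating stratified splits, many classes, and distance-weighted votes.

## References

Blum, A., & Hu, L. (2018). Active tolerant testing. *Proceedings of the Conference on Learning Theory*. arXiv:1711.00388.

Bogdanov, A., Ishai, Y., Viola, E., & Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. *Proceedings of CRYPTO*.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford University Press.

Celisse, A., & Mary-Huard, T. (2018). Theoretical analysis of cross-validation for estimating the risk of the k-nearest neighbor classifier. *Journal of Machine Learning Research*, *19*. arXiv:1508.04905.

De, A., O'Donnell, R., & Servedio, R. (2020). Sharp bounds for population recovery. *Theory of Computing*, *16*.

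DeVore, R., & Lorentz, G. (1993). *Constructive approximation*. Springer.

Horvitz, D., & Thompson, D. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, *47*, 663–685.

Klusowski, J., & Wu, Y. (2018). Counting motifs with graph sampling. *Proceedings of the Conference on Learning Theory*.

Kohavi, R. (1995). A study of cross-validation and bootstrap for accuracy estimation and model selection. *Proceedings of the International Joint Conference on Artificial Intelligence* (pp. 1137–1143).

Kong, W., & Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems 31*.

Mullin, M., & Sukthankar, R. (2000). Complete cross-validation for nearest neighbor classifiers. *Proceedings of the International Conference on Machine Learning*.

Nachum, I., Urbanke, R., & Weinberger, T. (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

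O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge University Press.

Orlitsky, A., Suresh, A., & Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, *113*, 13283–13288.

Paturi, R. (1992). On the degree of polynomials that approximate symmetric Boolean functions. *Proceedings of the ACM Symposium on Theory of Computing*.

Polyanskiy, Y., Suresh, A., & Wu, Y. (2017). Sample complexity of population recovery. *Proceedings of the Conference on Learning Theory*.

Polyanskiy, Y., & Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Robins, G., & Salowe, J. (1995). Low-degree minimum spanning trees. *Discrete & Computational Geometry*, *14*, 151–165.

Stone, C. (1977). Consistent nonparametric regression. *Annals of Statistics*, *5*, 595–620.
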